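\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\centerline{\LARGE Sparse Block Matrices: the optimal spectral gap}
\vskip 1cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\centerline{\textbf{Abstract}}
\vskip .4cm

We consider block Laplacians of locally tree-like graphs with uniformly integrable degrees of mean $Z$. Each edge carries an arbitrary orthogonal projector of rank $r$ in $\R^d$. For independent isotropic projectors and $d\to\infty$, the spectral distribution is known to be the Marchenko--Pastur law, which depends only on $t=rZ/d$ and has no gap at the isostatic point $t=2$.

For rank one we determine the supremum of the lower edge of the $N\to\infty$ spectral distribution, over all such graphs, all projectors and all $d$. It equals $(\sqrt t-1)^2$ for $2\le t\le4$, $t/2-1$ for $4\le t\le10$, and $t-2\sqrt{t-1}$ for $t\ge10$. At the isostatic point it jumps from $0$ to $3-2\sqrt2$. It is approached, for large $d$, by Hessians of points joined by springs.

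For $t\ge8+4\sqrt3$ the supremum is the same for every rank. For $2\le t<4$ it is not. At $t=2$ it equals $(3-\sqrt5)/2$ for every even rank, and no rank does better.

\section{Introduction}

This paper concerns the Laplacian block matrix of a sparse graph with $N$ vertices. Each edge $e=ij$ carries a $d\times d$ real orthogonal projector $X_e=X_{ij}=X_{ji}$ of rank $r_e\ge1$. We call the graph with its projectors a \emph{network}. Its Laplacian is the $Nd\times Nd$ matrix with blocks
\begin{equation}
L_{ii}=D_i=\sum_{j\sim i}X_{ij},\qquad L_{ij}=-X_{ij}\quad(j\sim i),
\end{equation}
so that $\langle u,Lu\rangle=\sum_{e=ij}|X_e(u_i-u_j)|^2$. Suppose the vertices are points $p_i\in\R^d$ and $X_{ij}$ projects on $p_i-p_j$. Then $L$ is the Hessian of unit masses joined by unstressed unit springs, and we call the network a \emph{framework}.

The main parameter is
\begin{equation}\label{t}
t=\lim_{N\to\infty}\frac{\Tr L}{Nd},
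\end{equation}
which is $rZ/d$ for constant rank $r$ and mean degree $Z$. Since $\operatorname{rank}L\le\frac12\Tr L$, a positive fraction of the eigenvalues vanishes when $t<2$. The value $t=2$ is Maxwell's isostatic point.

With independent isotropic blocks of rank one, on a random graph, $L$ is a mean-field model of the vibrations of jammed spheres \cite{Par,BPPS,CKMZ}. In the limit $N\to\infty$ and then $d\to\infty$ its spectral distribution is the Marchenko--Pastur law \cite{PC}. For $t\ge2$ the lower edge of this law is
\begin{equation}\label{MP}
(\sqrt t-\sqrt2)^2 .
\end{equation}
The gap thus closes at the isostatic point, as Parisi \cite{Par} conjectured for generic models. Cicuta and Pernici \cite{CP} found the same law for every finite rank and for several distributions of the blocks. They suggested that other symmetries of the blocks may lead to other classes of universality.

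We ask what the number $t$ forces on the soft modes when nothing is assumed about the projectors, neither isotropy nor independence. We keep only the local structure of the sparse graphs. A sequence of simple graphs with $N\to\infty$ is called \emph{tree-like} if
\begin{itemize}
\item[(i)] for each $\ell$, only $o(N)$ vertices lie on cycles of length at most $\ell$;
\item[(ii)] $\lim_{\Delta\to\infty}\limsup_N N^{-1}\sum_{i:\deg i>\Delta}\deg i=0$.
\end{itemize}
Erd\H{o}s--R\'enyi graphs of fixed mean degree and random regular graphs are the standard examples. For a sequence of networks with fixed $d$, let $n_N(\lambda)$ count the eigenvalues of $L$ in $[0,\lambda]$, and define the lower edge
\begin{equation}
\lambda_-=\inf\{\lambda:\ \liminf_N n_N(\lambda)/N>0\}.
\end{equation}
If the spectral distribution converges, $\lambda_-$ is the bottom of the support of its limit. Let $\Lambda_r(t)$ be the supremum of $\lambda_-$ over all $d$ and all tree-like sequences of networks of rank $r$ with parameter $t$.

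\begin{theorem}\label{one}
For rank one, $\Lambda_1(t)=\Lambda(t)$, where
\begin{equation}\label{Lam}
\Lambda(t)=\begin{cases}
(\sqrt t-1)^2,&2\le t\le4,\\
t/2-1,&4\le t\le10,\\
t-2\sqrt{t-1},&t\ge10.
\end{cases}
\end{equation}
Moreover, let $\lambda<\Lambda(t)$ and let $Z=Z(d)\ge2d$ be integers with $Z/d\to t$. For every large $d$ there is a tree-like sequence of $Z$-regular frameworks in $\R^d$ for which $n_N(\lambda)$ stays bounded.
\end{theorem}

\begin{theorem}\label{two}
\begin{itemize}
\item[(a)] If $t\ge8+4\sqrt3$, then $\Lambda_r(t)=t-2\sqrt{t-1}$ for every $r$.
\item[(b)] $\Lambda_r(2)\le(3-\sqrt5)/2$ for every $r$, with equality for every even $r$.
\item[(c)] If $r$ is even and $2\le t<4$, then $\Lambda_r(t)>\Lambda_1(t)$.
\end{itemize}
The upper bounds in (a) and (b) also hold when the rank varies from edge to edge.
\end{theorem}

For $d=1$ and regular graphs, the last line of (\ref{Lam}) is the Alon--Boppana bound \cite{Nil}. Bounds of this kind were obtained for irregular graphs by Hoory \cite{Hoo} and for weighted graphs by Srivastava and Trevisan \cite{ST}. Kolokolnikov \cite{Kol} observed that at low mean degree unbalanced bipartite graphs have a larger gap than regular ones. Our second construction produces a similar imbalance among the directions at a single vertex.

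Hansen \cite{Han} raised the question of the best expansion of graphs with matrix weights, and built examples from tight frames. For frameworks, the first eigenvalue above the rigid motions was studied by Jord\'an and Tanigawa \cite{JT}. Lew, Nevo, Peled and Raz \cite{LNPR} proved that it can stay away from zero on $Z$-regular graphs with $Z\ge2d+1$. These works do not determine an optimal constant. Note that $\lambda_-$ ignores a bounded number of low eigenvalues, so it differs from the quantity in \cite{JT,LNPR}.

In Section 2 we derive the upper bounds from the cavity equations. In Section 3 we construct ensembles which approach them.

\section{Bounds on the lower edge}

Inequalities between matrices are meant as quadratic forms. Let $F$ be an induced subgraph of a finite network, with $|F|$ vertices. We regard the other vertices as pinned. Let $m$ be the sum of the ranks of the edges of $F$, and $m_\partial$ the sum of the ranks of the edges from $F$ to pinned vertices.

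Let $\widetilde L$ be the operator on the universal cover of $F$ (one tree for each component) with off-diagonal blocks $-X_{ij}$ and diagonal blocks $D_i$. Here $D_i$ includes the edges to pinned vertices. Put
\begin{equation}\label{T}
T(\lambda)=\begin{cases}(1+\sqrt\lambda)^2,&0<\lambda\le1,\\
\min\{2(1+\lambda),\ 1+(1+\sqrt\lambda)^2\},&\lambda\ge1.\end{cases}
\end{equation}
This function is strictly increasing, and $T(\Lambda(t))=t$ for $t\ge2$.

\begin{proposition}\label{cover}
Suppose $\widetilde L\ge\lambda+\delta$ with $\lambda,\delta>0$. Then
\begin{equation}\label{count}
d|F|\le Mm+Cm_\partial ,\qquad C=C(\lambda,\delta),
\end{equation}
in each of the following cases.
\begin{itemize}
\item[(a)] All ranks are one, and $M=2/T(\lambda)$.
\item[(b)] The ranks are arbitrary, $\lambda\ge4+2\sqrt3$, and $M=2/T(\lambda)$.
\item[(c)] The ranks are arbitrary, $\mu=1-\lambda>0$, and
$M=(2-\mu^{-1}+\mu^{-2})/(\lambda+\mu^{-2})$.
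\end{itemize}
\end{proposition}

\subsection{cavity equations}

Write $X_e=U_eU_e^T$, where $U_e$ is a $d\times r_e$ matrix with $U_e^TU_e=1$. For an edge $e=ij$ of $F$, take one of its lifts to the cover. Let $L^{ij}$ be the compression of $\widetilde L$ to the branch on the side of $i$. Then $L^{ij}\ge\lambda+\delta$, and the positive definite matrix
\[
h_{ij}=U_e^T\,[(L^{ij}-\lambda)^{-1}]_{ii}\,U_e
\]
does not depend on the lift.

For any family $g$ of symmetric matrices with $0\le g_{ij}\le h_{ij}$, define
\begin{equation}
\begin{split}
R_i(g)&=D_i-\lambda-\sum_{k\sim i,\ k\in F}U_{ik}\,g_{ki}\,U_{ik}^T,\\
\eta_{ij}(g)&=U_e^T\big(R_i(g)+U_e\,g_{ji}\,U_e^T\big)^{-1}U_e .
\end{split}
\end{equation}
The Schur complement formula gives $R_i(h)^{-1}=[(\widetilde L-\lambda)^{-1}]_{ii}$ and $\eta_{ij}(h)=h_{ij}$. These are the cavity equations of \cite{Par,BPPS} in other variables. Now $R_i(g)$ decreases with $g$, while $\eta_{ij}(g)$ increases with $g$ and does not depend on $g_{ji}$. Hence
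\begin{equation}\label{mono}
R_i(g)\ge\delta,\qquad 0<\eta_{ij}(g)\le h_{ij}.
\end{equation}
We drop the argument $g$, and put $\kappa_{ij}=1-g_{ji}$ and $\gamma_{ij}=U_e^TR_i^{-1}U_e$. The Woodbury identity gives
\begin{equation}\label{wood}
\gamma_{ij}^{-1}=\eta_{ij}^{-1}-g_{ji}.
\end{equation}

Let $f_0(y)=y/(1+\lambda y)$, and let $f$ satisfy $f_0(y)\le f(y)\le1+y$ for $y\ge0$. Since $f_0(R_i^{-1})=(R_i+\lambda)^{-1}$, we have $d\le\tr[(R_i+\lambda)f(R_i^{-1})]$. Also $R_i+\lambda=\sum_jU_{ij}\kappa_{ij}U_{ij}^T$, where $\kappa_{ij}=1$ if $j$ is pinned. Summing over $i$ gives
\begin{equation}\label{sum}
d|F|\le\sum_{e\in F}W_e+(1+\delta^{-1})m_\partial ,
\end{equation}
where
\[
W_e=\tr\big[\kappa_{ij}U_e^Tf(R_i^{-1})U_e\big]+\tr\big[\kappa_{ji}U_e^Tf(R_j^{-1})U_e\big].
\]
In cases (a) and (b) we choose $g$ and $f$ so that $W_e\le Mr_e$ on every edge. We allow $g$ to be smaller than $h$, because the true resolvent may be very large on a nearly resonant edge.

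\subsection{rank one blocks $X$}

Here $h,g,\eta,\kappa,\gamma$ are numbers. Equation (\ref{wood}) at $g=h$ gives $h_{ij}h_{ji}<1$. By (\ref{mono}) and Brouwer's theorem there is $g$ with $0\le g\le h$ such that
\begin{equation}\label{fix}
g_{ij}=\frac{\eta_{ij}(g)}{\max\{1,\eta_{ji}(g)\}}
\end{equation}
on every directed edge. We use this $g$.

Fix an edge, and name its ends so that $a=\eta_{ij}\ge b=\eta_{ji}$. Then $ab<1$, so $b<1$. Write $\kappa,\gamma$ for the quantities at $i$, and $\kappa',\gamma'$ for those at $j$. By (\ref{wood}) and (\ref{fix}),
\begin{equation}\label{table}
\kappa'=1-a,\quad\gamma'=\frac b{1-ab},\qquad
(\kappa,\gamma)=\begin{cases}\big(1-b,\ \frac a{1-ab}\big),&a\le1,\\[3pt]
\big(1-\frac ba,\ \frac a{1-b}\big),&a>1.\end{cases}
\end{equation}

\medskip\noindent\emph{The case $\lambda\le1$.}
Take $f(y)=(1+y)/(1+\sqrt\lambda)^2$. It dominates $f_0$ because $1+\lambda y^2\ge2\sqrt\lambda\,y$. We must show that
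\[
S:=\kappa(1+\gamma)+\kappa'(1+\gamma')\le2 .
\]
If $a\le1$, then
\[
S=2-\frac{ab(2-a-b)}{1-ab}\le2 .
\]
If $a>1$, then $\gamma'\ge b/(1-b)$, and therefore
\[
\kappa\le1,\qquad\kappa\gamma=1+\frac{a-1}{1-b},\qquad\kappa'(1+\gamma')\le-\frac{a-1}{1-b}.
\]
Again $S\le2$. Thus $W_e\le2/T(\lambda)$.

\medskip\noindent\emph{The case $\lambda\ge1$.}
Now $M=\max\{1/(1+\lambda),\ 2/(1+(1+\sqrt\lambda)^2)\}$. We first show that, for $0\le a,b\le1$,
\begin{equation}\label{Phi}
\Phi(a,b):=\frac{a(1-b)}{1-ab+\lambda a}+\frac{b(1-a)}{1-ab+\lambda b}\le M .
\end{equation}
With $\sigma=a+b$ and $q=ab$,
\[
\Phi=\frac{(1-q)(\sigma-2q)+\lambda q(2-\sigma)}{(1-q)^2+\lambda(1-q)\sigma+\lambda^2q}.
\]
At fixed $q$ this is a ratio of affine functions of $\sigma\in[2\sqrt q,1+q]$, with positive denominator. So it is largest at an endpoint. One endpoint gives $\Phi(1,q)=(1-q)/(1-q+\lambda)\le1/(1+\lambda)$. The other gives
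\[
\Phi(a,a)=\frac2{1+\frac1a+\frac\lambda{1-a}}\le\frac2{1+(1+\sqrt\lambda)^2},
\]
by the Cauchy--Schwarz inequality, with $\Phi(a,a)=0$ for $a=0,1$. This proves (\ref{Phi}).

To treat negative $\kappa'$ we raise $f_0$ near the origin. Put $\alpha=(1+\lambda)^{-2}=f_0'(1)$. The tangent to $f_0$ at $y$ has intercept $\lambda y^2/(1+\lambda y)^2$. This increases from $0$ at $y=0$ to $\lambda\alpha\ge\alpha$ at $y=1$. So there is $y_1\in(0,1]$ at which the tangent is $\alpha+\beta y$, and $\beta=f_0'(y_1)\ge\alpha$. Take
\[
f(y)=\alpha+\beta y\quad(y\le y_1),\qquad f(y)=f_0(y)\quad(y\ge y_1).
\]
This function is concave and is at least $\max\{f_0,\alpha\}$. It lies below its tangent at $1$, that is,
\begin{equation}\label{tan}
f(y)+(1-y)\alpha\le\frac1{1+\lambda}\qquad(y\ge0).
\end{equation}
In particular $f(y)\le1+y$.

Suppose $a>1$. Use Jensen's inequality at $i$, where $\kappa\ge0$, and $f\ge\alpha$ at $j$, where $\kappa'<0$. Since $\gamma>1$, we get
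\[
W_e\le\frac{a-b}{1-b+\lambda a}+(1-a)\alpha\le f(a)+(1-a)\alpha\le M .
\]
The middle step uses $a\le1+\lambda a$, and the last is (\ref{tan}).

Suppose $a\le1$. Jensen's inequality at both ends gives $W_e\le V(a,b)$, where
\[
V(a,b)=(1-b)f(\gamma)+(1-a)f(\gamma'),\qquad\gamma=\frac a{1-ab},\quad\gamma'=\frac b{1-ab}.
\]
We show that this symmetric function is at most $M$ whenever $0\le a,b\le1$ and $ab<1$. If $b=0$, this is (\ref{tan}). If $a=1$, or if $\gamma,\gamma'\ge y_1$, then $V=\Phi$ and (\ref{Phi}) applies.

By symmetry there remains the case $\gamma>0$, $\gamma'<y_1$. Keep $\gamma$ fixed and vary $c=ab/(1-ab)$, so that
\[
a=\frac\gamma{1+c},\qquad b=\frac c\gamma,\qquad\gamma'=\frac{c(1+c)}\gamma .
\]
Let $c$ run from $\max\{0,\gamma-1\}$ to the value at which $\gamma'=y_1$. This interval contains the given point, and $a,b\le1$ throughout it. On the interval,
\[
V=\Big(1-\frac c\gamma\Big)f(\gamma)+\alpha-\beta c-\frac{\alpha\gamma}{1+c}+\frac{\beta c(1+c)}\gamma ,
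\qquad
\frac{\partial^2V}{\partial c^2}=\frac{2\beta}\gamma-\frac{2\alpha\gamma}{(1+c)^3}\ge0,
\]
because $\beta\ge\alpha$ and $\gamma\le1+c$. So $V$ is largest at an endpoint.

At the left endpoint $b=0$ or $a=1$, and these cases are settled. At the right endpoint $\gamma'=y_1$, which is settled if $\gamma\ge y_1$. If $\gamma<y_1$, repeat the argument from that point with the two ends exchanged. It ends at $a=0$, at $b=1$, or at $\gamma=\gamma'=y_1$, all of which are settled. This proves Proposition \ref{cover}(a).

\subsection{blocks $X$ of any rank}

\noindent\emph{Proof of Proposition \ref{cover}(b).}
By (\ref{mono}) and Brouwer's theorem choose $g$ with $g_{ij}=\min\{\eta_{ij}(g),1\}$, where the minimum is applied to the eigenvalues. Then $0\le\kappa_{ij}\le1$. Take $f=f_0$, and put $P=\eta_{ij}^{-1}-1+\lambda\ge1$. By (\ref{wood}),
\[
U_e^T(R_i+\lambda)^{-1}U_e\le U_e^T(R_i+\lambda X_e)^{-1}U_e=(\gamma_{ij}^{-1}+\lambda)^{-1}=(P+\kappa_{ij})^{-1}.
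\]
So the end $i$ contributes to $W_e$ at most $\sum_k\varphi(z_k)$, where $\varphi(z)=z/(1+z)$ and the $z_k$ are the eigenvalues of $P^{-1}\kappa_{ij}$.

We use the following majorization theorem \cite[Chapters II and III]{Bha}. Let $0\le A,B\le1$ have eigenvalues $A_k,B_k$, both in decreasing order. Let $\varphi$ be continuous and increasing on $[0,1]$, with $\varphi(e^x)$ convex for $x\le0$. Then the sum of $\varphi$ over the eigenvalues of $AB$ is at most $\sum_k\varphi(A_kB_k)$. Our $\varphi$ has these properties.

List the eigenvalues $a_k$ of $\eta_{ij}$ in decreasing order, and the eigenvalues $b_k$ of $\eta_{ji}$ in increasing order. At both ends of the edge, the theorem pairs $a_k$ with $b_k$. Hence $W_e\le\sum_kw(a_k,b_k)$, where
\[
w(a,b)=\frac{(1-b)_+}{a^{-1}-1+\lambda+(1-b)_+}+\frac{(1-a)_+}{b^{-1}-1+\lambda+(1-a)_+}.
\]
If $a,b\le1$, then $w=\Phi\le M$. Otherwise one term vanishes and the other is at most $1/\lambda$. Finally, $1/\lambda\le2/T(\lambda)$ for $\lambda\ge4+2\sqrt3$. Thus $W_e\le Mr_e$. \qed

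\medskip\noindent\emph{Proof of Proposition \ref{cover}(c).}
The construction of Section 2.1 is also valid at spectral parameter $0$. For an edge $e=ij$, let $x,y$ be the matrices $h_{ij},h_{ji}$ at that parameter. We keep the notation $h_{ij},h_{ji}$ for their values at $\lambda$. Inequality (\ref{sum}) at parameter $0$, with the exact cavity solution and with $f$ the identity function, gives
\begin{equation}\label{tau}
d|F|\le\sum_e\tau_e+(1+\delta^{-1})m_\partial ,
\end{equation}
where
\[
\tau_e=\tr\big[(1-y)(x^{-1}-y)^{-1}+(1-x)(y^{-1}-x)^{-1}\big].
\]

Let $\Pi$ be the projector $X_e$ acting at the vertex $i$ of the branch. The form of $L^{ij}$ is a sum of squares, one of which is $|\Pi u|^2$. So $L^{ij}\ge\Pi$, and $x\le1$. From $0<L^{ij}-\lambda\le L^{ij}-\lambda\Pi$ we get $h_{ij}\ge(x^{-1}-\lambda)^{-1}$. The same holds for $y$ and $h_{ji}$. We claim that
\begin{equation}\label{gold}
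\tr(x^{-1}-\lambda)^{-1}+\tr(y^{-1}-\lambda)^{-1}\ge\frac{r_e}\mu-\frac{r_e-\tau_e}{\mu^2}.
\end{equation}
By continuity we may assume $x,y<1$. Put $A=x(1-x)^{-1}$ and $B=y(1-y)^{-1}$. Then $\tau_e=\tr[(A+B)(1+A+B)^{-1}]$, so $r_e-\tau_e=\tr(1+A+B)^{-1}$. The left side of (\ref{gold}) is
\begin{align*}
\tr\big[A(1+\mu A)^{-1}\big]+\tr\big[B(1+\mu B)^{-1}\big]
&\ge\tr\big[(A+B)(1+\mu A+\mu B)^{-1}\big]\\
&=\mu^{-1}r_e-\mu^{-1}\tr(1+\mu A+\mu B)^{-1}.
\end{align*}
Since $1+\mu A+\mu B\ge\mu(1+A+B)$, the claim follows.

Now use the positivity of $R_i(h)$ at parameter $\lambda$:
\begin{align*}
0\le\sum_i\tr R_i(h)&=2m+m_\partial-\lambda d|F|-\sum_e\tr(h_{ij}+h_{ji})\\
&\le(2-\mu^{-1}+\mu^{-2})m+m_\partial-\lambda d|F|-\mu^{-2}\sum_e\tau_e .
\end{align*}
Inserting (\ref{tau}) gives (\ref{count}). \qed

\subsection{from trees to finite graphs}

Take a tree-like sequence with parameter $t$, and let $0<\lambda<\lambda_-$. We show that
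\begin{equation}\label{Mt}
Mt\ge2
\end{equation}
whenever one of the cases of Proposition \ref{cover} applies.

Choose $\delta>0$ with $\lambda+2\delta<\lambda_-$, and pass to a subsequence on which $n_N(\lambda+2\delta)=o(N)$. Fix $\epsilon>0$. By (ii) there is $\Delta$ such that, for large $N$, the degrees larger than $\Delta$ add up to at most $\epsilon N$. Pin these vertices, and call the remaining induced graph $G'$. Fix an integer $\rho\ge\Delta/\delta$.

Call a vertex of $G'$ \emph{soft} if its ball of radius $\rho$ in $G'$ supports a vector $u\ne0$ with $\langle u,Lu\rangle\le(\lambda+2\delta)\|u\|^2$. Soft vertices at mutual distance at least $2\rho+2$ in $G'$ give vectors with disjoint, nonadjacent supports. By the min--max principle, such a family has at most $n_N(\lambda+2\delta)$ members. Taking a maximal family and using the degree bound, we see that only $o(N)$ vertices are soft.

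Pin also the soft vertices and the vertices on cycles of length at most $2\rho+1$. The remaining graph $F$ satisfies
\[
|F|\ge(1-\epsilon)N-o(N),\qquad m\le\tfrac12\Tr L,\qquad m_\partial\le\epsilon dN+o(N).
\]
Every ball of radius $\rho$ in the cover maps isomorphically onto a ball of $F$. So $\langle u,\widetilde Lu\rangle\ge(\lambda+2\delta)\|u\|^2$ for $u$ supported in such a ball.

Root each tree of the cover. Cut the edges between depths $n$ and $n+1$, for all $n$ in one residue class modulo $\rho$. Each piece lies in a ball of radius $\rho$, so for every $u$
\[
\langle u,\widetilde Lu\rangle\ge(\lambda+2\delta)\|u\|^2-\sum_{ij\ \mathrm{cut}}(|u_i|^2+|u_j|^2).
\]
Averaged over the residue class, the last sum is at most $\Delta\|u\|^2/\rho$. Therefore $\widetilde L\ge\lambda+\delta$. Apply (\ref{count}), divide by $Nd$, and let $N\to\infty$ and then $\epsilon\to0$. Since $C$ does not depend on $\Delta$, we obtain (\ref{Mt}).

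In cases (a) and (b), (\ref{Mt}) reads $T(\lambda)\le t$, that is, $\lambda\le\Lambda(t)$. This gives the upper bound in Theorem \ref{one}. It also gives the one in Theorem \ref{two}(a), because $\Lambda(8+4\sqrt3)=4+2\sqrt3$. In case (c) with $t=2$, it reads $\lambda+(1-\lambda)^{-1}\le2$. This fails for $(3-\sqrt5)/2<\lambda<1$, which gives the upper bound in Theorem \ref{two}(b).

\section{Extremal ensembles and classes of universality}

\subsection{from one vertex to an ensemble}

A \emph{label} is a triple $(X,H,K)$. Here $X$ is a projector of rank $r$ in $\R^d$, and the symmetric matrices $H,K$ are positive definite on the range of $X$ and vanish on its kernel. The inverse $K^{-1}$ is taken on the range. The \emph{reverse} of the label $\ell=(X,H,K)$ is $\bar\ell=(X,K,H)$. The group $O(d)$ acts on labels by conjugation.

A \emph{star} is a list of labels $\ell_1,\dots,\ell_Z$. It is \emph{balanced} if there is a permutation $l\mapsto l^*$ such that $\bar\ell_{l^*}$ lies in the orbit of $\ell_l$ for every $l$.

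\begin{lemma}\label{star}
Suppose a balanced star with $Z\ge2$ satisfies
\begin{equation}\label{cert}
R+H_l-K_l^{-1}>0\quad(l=1,\dots,Z),\qquad R=\sum_{l=1}^Z(X_l-H_l)-\lambda .
\end{equation}
Then for every $\lambda'<\lambda$ there is a tree-like sequence of $Z$-regular networks of rank $r$ in $\R^d$ for which $n_N(\lambda')$ is bounded. If $r=1$, they can be chosen to be frameworks.
\end{lemma}

\begin{proof}
\emph{A finite graph.} We use the counting argument by which one realizes given local statistics of a tree on a finite graph, as in \cite{Ele}. For each $l$, let $\pi_l$ be a Borel map from the compact orbit of $\ell_l$ to a finite subset of that orbit, moving each point by less than $\epsilon$. Let $O$ be Haar distributed in $O(d)$. Form a left star with the label $\pi_l(O\ell_l)$ in position $l$. Form a right star with the reverse of $\pi_l(O\bar\ell_{l^*})$ in position $l^*$.

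Each random star takes finitely many values, and we keep those of positive probability. All are close to a rotation of the given star, so they satisfy (\ref{cert}) if $\epsilon$ is small.

The label in position $l$ on the left has the same law as the reverse of the label in position $l^*$ on the right. This is a finite system of homogeneous linear equations, with integer coefficients, for the probabilities of the values. It has a positive real solution, hence a positive integer solution. Take that many vertices for each value. Join position $l$ of the left vertices to position $l^*$ of the right vertices, matching each label with its reverse. We obtain a finite $Z$-regular bipartite multigraph with a projector on each edge.

\emph{Its cover.} We show that $\widetilde L\ge\lambda$, by the usual estimate for operators on trees (compare \cite{Leh}). Let $u$ have finite support in one tree of the cover, and root that tree outside the support. If $i$ has parent $j$, and the edge has label $(X,H,K)$ at $i$, use
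\[
2u_i^TXu_j\le u_i^TK^{-1}u_i+u_j^TKu_j .
\]
The matrix $K$ is the second entry of the label at $j$. After summing, a vertex whose parent is in position $l$ retains the matrix $\lambda+R+H_l-K_l^{-1}$. This exceeds $\lambda$ by (\ref{cert}).

\emph{Frameworks.} Let $E$ be the edge set. Pass to the finite cover with vertices $(i,\sigma)$, $\sigma\in\{0,1\}^E$, in which crossing $e$ flips $\sigma_e$. This graph is simple, and its components have the same universal covers as before. If $X_e=v_ev_e^T$, place $(i,\sigma)$ at $\sum_e\sigma_ev_e$. The ends of any lift of $e$ then differ by $\pm v_e$. So this cover, and all its lifts, are frameworks.

\emph{Large graphs.} Take a random $n$-lift of the last graph, with an independent uniform permutation on each edge. Its Laplacian is a self-adjoint linear combination of the identity, the permutation matrices and their inverses, with fixed matrix coefficients. Restrict it to the orthogonal complement of the vectors that are constant on fibres.

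Bordenave and Collins \cite[Theorem 2]{BC} prove that the spectrum of such a restriction converges in probability, in Hausdorff distance. The limit is the spectrum obtained by replacing the permutations with free generators in the regular representation. Here that operator is a direct sum of copies of the components of $\widetilde L$. Hence, with probability tending to one, $n_N(\lambda')$ is at most the dimension of the space of vectors constant on fibres, which does not depend on $n$. The expected number of cycles of each length is bounded in $n$ \cite[Section 2]{BC}. We may therefore choose a tree-like sequence of lifts with the required property.
\end{proof}

We shall need the following vectors. Let $w\in\R^d$ be a unit vector and $P=1-ww^T$. If $k\ge d$ and $k/d\to s<\infty$ as $d\to\infty$, there are unit vectors $\xi_1,\dots,\xi_k$ orthogonal to $w$ with
\begin{equation}\label{xi}
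\Big\|\sum_l\xi_l\xi_l^T-sP\Big\|\to0,\qquad\Big|\sum_l\xi_l\Big|\to0 .
\end{equation}
Indeed, form the $k\times(d-1)$ matrix whose columns are the first $d-1$ nonconstant vectors of the real orthonormal Fourier basis of $\R^k$, listed in cosine--sine pairs. Its rows sum to zero, and have squared lengths $(d+O(1))/k$. Normalizing them multiplies each row by $\sqrt{k/d}\,(1+O(1/d))$. Because the columns are orthonormal, the sum of the normalized rows has length $O(d^{-1/2})$, and (\ref{xi}) follows.

\subsection{rank one blocks $X$}

In rank one $H$ and $K$ are multiples of $X$, and we treat them as numbers. A star is balanced when its list of pairs $(H,K)$ is unchanged, up to order, by exchanging $H$ and $K$. Let $Z\ge2d$ and $Z/d\to t$.

\medskip\noindent\emph{Isotropic stars.}
Put $t'=Z/d$. There are unit vectors $v_1,\dots,v_Z$ in $\R^d$ with $\sum_lv_lv_l^T=t'$ \cite{BF}. These are tight frames, as in \cite{Han}. Take $X_l=v_lv_l^T$ and $H=K=h=(t'-1)^{-1/2}\le1$. The matrix in (\ref{cert}) is at least
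\[
t'(1-h)-\lambda-(h^{-1}-h)=t'-2\sqrt{t'-1}-\lambda .
\]
So (\ref{cert}) holds for every $\lambda<t-2\sqrt{t-1}$ once $t'$ is close to $t$.

\medskip\noindent\emph{Stars with a stiff direction.}
Put $k=\lfloor Z/2\rfloor$ and $s=t/2$, and fix $\theta\in(0,1]$ and $x,y>0$. The star has
\begin{itemize}
\item $k$ labels in the same direction $w$, with $(H,K)=(x,y)$;
\item $k$ labels in the directions $v_l=\sqrt{1-\theta}\,w+\sqrt\theta\,\xi_l$, with $(H,K)=(y,x)$;
\item if $Z$ is odd, one label in any direction, with $H=K=1$.
\end{itemize}
It is balanced. By (\ref{xi}), $R=R_\parallel ww^T+R_\perp P+o(1)$ in norm, where
\[
R_\parallel=k\,[(1-y)(1-\theta)+1-x]-\lambda,\qquad R_\perp=(1-y)s\theta-\lambda .
\]
Suppose that
\begin{equation}\label{hub}
\lambda<\theta\Big(s-\frac1{2-\theta}\Big).
\end{equation}
Choose $x<2-\theta$ with $s\theta-\lambda>\theta/x$. Then choose $y$ so small that $R_\perp>\theta/x$ and the bracket in $R_\parallel$ is positive. As $d\to\infty$ we have $R_\parallel\to\infty$. So $R>0$, and uniformly in $l$,
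\[
w^TR^{-1}w\to0<y,\qquad v_l^TR^{-1}v_l\to\theta/R_\perp<x .
\]
For large $d$ this gives $R>X_l/K_l$ on the first $2k$ labels, which implies (\ref{cert}) for them. For the extra label, (\ref{cert}) is just $R>0$.

For $2\le t\le4$ take $\theta=2-2/\sqrt t$. The right side of (\ref{hub}) is then $(\sqrt t-1)^2$. For $t\ge4$ take $\theta=1$, which gives $t/2-1$. Lemma \ref{star} now proves the second statement of Theorem \ref{one}.

To obtain the parameter $t$ exactly, take disjoint unions of the networks of degrees $\lfloor td\rfloor$ and $\lceil td\rceil$, in suitable proportions. This is possible because the lifts may have any large order $n$. The proof of Theorem \ref{one} is complete.

\subsection{blocks $X$ of higher rank}

Replacing each $X_e$ by $X_e\otimes1_q$ multiplies the rank and the dimension by $q$, and preserves $t$ and $\lambda_-$. Thus $\Lambda_{qr}\ge\Lambda_r$. With Theorem \ref{one} this proves Theorem \ref{two}(a). For parts (b) and (c) it is enough to treat rank two.

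Let $Z\ge d$ and $Z/d\to s=t/2$, and take the vectors (\ref{xi}) with $k=Z$. For fixed $a,\epsilon>0$ and $c\in[0,1]$, put $\zeta_l=c\,\xi_l-\sqrt{1-c^2}\,w$ and
\[
X_l=ww^T+\xi_l\xi_l^T,\qquad H_l=a\,\zeta_l\zeta_l^T+\epsilon X_l,\qquad K_l=a\,\xi_l\xi_l^T+\epsilon X_l .
\]
A reflection in the range of $X_l$ exchanges $\xi_l$ and $\zeta_l$, so the star is balanced. With $z=ac^2$, we have $R=R_\parallel ww^T+R_\perp P+o(1)$, where now
\[
R_\parallel=Z(1-\epsilon-a+z)-\lambda,\qquad R_\perp=s(1-\epsilon-z)-\lambda .
\]
Up to $o(1)$, the matrix in (\ref{cert}) preserves the range of $X_l$ and equals $R_\perp$ on its orthogonal complement. In the basis $w,\xi_l$ of the range it is
\[
\begin{pmatrix}R_\parallel+O(1)&O(1)\\O(1)&R_\perp+z+\epsilon-(a+\epsilon)^{-1}\end{pmatrix}.
\]
Given $z\ge0$, take $a$ slightly below $1+z$, set $c^2=z/a$, and then take $\epsilon$ small. Then $R_\parallel\to\infty$. Condition (\ref{cert}) therefore holds for large $d$ whenever
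\begin{equation}\label{ranktwo}
\lambda<s(1-z)+\min\Big\{0,\ z-\frac1{1+z}\Big\}.
\end{equation}
By Lemma \ref{star}, and disjoint unions as before, $\Lambda_2(t)$ is at least the right side of (\ref{ranktwo}).

The choice $z=(\sqrt5-1)/2$ gives
\begin{equation}\label{lin}
\Lambda_2(t)\ge\frac{3-\sqrt5}4\,t .
\end{equation}
At $t=2$ this completes the proof of Theorem \ref{two}(b). For $2\le t\le3$ the bound (\ref{lin}) exceeds $(\sqrt t-1)^2$, since $(1-3^{-1/2})^2<0.18<(3-\sqrt5)/4$.

For $3\le t<4$ take $z=(s-1)^{-1/2}-1$, which lies in $(0,\sqrt2-1]$. Then (\ref{ranktwo}) gives $\Lambda_2(t)\ge t-1-\sqrt{2t-4}$. This exceeds $(\sqrt t-1)^2$, because
\[
(2\sqrt t-2)^2-(2t-4)=2(\sqrt t-2)^2>0 .
\]
Theorem \ref{two}(c) is proved.

\medskip\noindent\emph{Remarks.}
The gaps do not require fine tuning. On a $Z$-regular graph, changing each projector by at most $\epsilon$ in norm changes $L$ by at most $2Z\epsilon$. So the points of the frameworks may be moved into general position. The projectors may also be drawn independently, from smooth laws supported near the chosen values. For large $d$ this gives ensembles with independent, anisotropic blocks that have a gap at exactly $t=2$. The blocks are not identically distributed.

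Condition (ii) cannot be dropped from Theorem \ref{one}. For $d=1$, the tree with one centre and $N-1$ leaves has $t=2$ and $\lambda_-=1$.

\section{Conclusions}

On tree-like graphs with rank one projectors, the ratio $t=Z/d\ge2$ alone forces a positive fraction of the eigenvalues below any level above $\Lambda(t)$. No smaller function has this property in all dimensions. The function $\Lambda$ lies strictly above the Marchenko--Pastur edge (\ref{MP}) and does not vanish at $t=2$. The closing of the gap at the isostatic point therefore does not follow from Maxwell's count.

For $t\ge10$ an isotropic arrangement of the springs at each vertex is optimal. For $t<10$ and large $d$ it is better to align half of them, so that each vertex has one very stiff direction which supports its neighbours.

The dependence on $r$ through $t=rZ/d$ only, found in \cite{CP} for random blocks, persists for the optimal gap when $t\ge8+4\sqrt3$. It fails when $2\le t<4$. At the isostatic point the optimal lowest frequency is $\sqrt2-1$ for rank one and $(\sqrt5-1)/2$ for even rank.

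We have not determined $\Lambda_r(t)$ for $r\ge2$ and $2<t<8+4\sqrt3$, nor $\Lambda_r(2)$ for odd $r\ge3$. The rank one optimum at fixed $d\ge2$ and $t<10$ also remains open, as does the case of graphs with many short cycles.

\end{document}
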